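# The Parzen Window Behind Matrix-Based Rényi Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix-based Rényi entropy is computed from the spectrum of a Gram matrix and is usually presented as an alternative to density estimation. At order two, however, it coincides with a Parzen plug-in estimate. This paper asks what remains of that coincidence at other orders. For a Gaussian kernel of width $\sigma$ and every real $\alpha>1$, the matrix-based entropy of any sample is shown to equal the plug-in entropy, less the entropy of one window, at a window variance between $\frac{\alpha+1}{12}\sigma^2$ and $\frac{\alpha-1}{2\alpha}\sigma^2$. There is no error term, and the interval depends on neither the dimension nor the sample size. The result extends to infinitely divisible kernels and to joint entropies. The second endpoint is optimal, both are optimal for joint entropies, and a single window serves all samples exactly when $\alpha$ is $2$ or $3$. At the Shannon order, the lower bound holds with variance $\sigma^2/6$, where Holevo's bound gives $\sigma^2/4$. For $\alpha\le1$, an upper bound requires a variance that shrinks with the sample size $n$. The optimal rates are $\sigma^2/(2\log n)$ for $\alpha=1$ and of order $\sigma^2n^{-(1-\alpha)/\alpha}$ for $\alpha<1$.

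## 1 Introduction

An entropy can be attached to a finite sample in two rather different ways. The older one smooths the sample with a Parzen window and evaluates Rényi's entropy

$$h_\alpha(f)=\frac1{1-\alpha}\log\int f^\alpha$$

on the resulting density [1]. The other, due to Sanchez Giraldo, Rao and Principe [2], evaluates Rényi's entropy on the eigenvalues of a normalized Gram matrix. This second quantity has been extended to several variables [3], and its exponential is used as a measure of diversity under the name of Vendi score [4], [5].

The construction in [2] begins with the observation that the two approaches agree for $\alpha=2$. It then changes the exponent on the matrix side and dispenses with the density. It is natural to ask whether the density has really disappeared. Is the matrix-based entropy of order $\alpha$ still the entropy of a Parzen estimate, and if so, how wide is the window?

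Take a Gaussian kernel of unit width and let $S_\alpha$ be the matrix-based entropy. Let $H_\alpha(v)$ be the entropy of the Parzen estimate with Gaussian windows of variance $v$, less the entropy of one window. Our main result is that, for every sample in every dimension and every $\alpha>1$,

$$H_\alpha(v_+)\le S_\alpha\le H_\alpha(v_-),\qquad \{v_-,v_+\}=\Big\{\frac{\alpha+1}{12},\ \frac{\alpha-1}{2\alpha}\Big\},\quad v_-\le v_+ . \tag{1}$$

The two variances differ by $|(\alpha-2)(\alpha-3)|/(12\alpha)$. For $2\le\alpha\le3$, the corresponding widths are within $1.5\%$ of each other.

The closest earlier comparisons are one-sided and come from quantum measurement. The square root of a Gaussian window of variance $1/4$ is a feature map for the kernel, so Holevo's bound [6] gives $H_1(1/4)\le S_1$. Bach [7] uses this type of measurement, for general kernels on compact sets, to bound the kernel relative entropy below by the divergence between smoothed distributions. He also obtains small-width approximations, whose errors depend on the dimension and on the regularity of the densities. At other orders, $S_\alpha$ is a rescaled Gallager function of a pure-state channel [8], and the same measurement gives $H_\alpha(\alpha/4)\le S_\alpha$. In a different direction, Kolchinsky and Tracey [9] bound the Shannon entropy of a mixture by row sums of matrices of pairwise affinities, without reference to their spectra. Identities between Schatten norms and integral norms that hold only at exceptional exponents are known for Hankel operators [10].

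Our lower bound holds for all $\alpha>0$ and improves on the measurement bound for every $\alpha>1/2$. In particular, $H_1(1/6)\le S_1$. We show that no such improvement is possible for relative entropy. For the upper bound in (1), we know of no earlier counterpart at non-integer orders.

The proof uses infinite divisibility to move the kernel gradually out of the Gram matrix and into the window. It is a Gaussian interpolation in the manner of Kahane [11]. One of its two derivative formulas is a matrix version of the relation between mutual information and estimation error [12], and its random weights are those of stochastic localization [13]. The new observation is that both derivatives are sums over pairs of eigenvalues with the same nonnegative coefficients, so they can be compared term by term.

Section 2 fixes the definitions. Section 3 introduces the interpolating entropy and computes its derivatives, and Section 4 derives the bounds. Section 5 passes from samples to probability measures. Section 6 gives the examples that establish optimality.

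## 2 Gram Matrices and Parzen Windows

Logarithms are natural, and entropies of order one are Shannon entropies. Fix weights $p_1,\dots,p_n>0$ with sum one, and let $D_p=\mathrm{diag}(p_i)$. We call a real positive semidefinite matrix *normalized* if its diagonal entries equal one. The entropy of a normalized $n\times n$ matrix $C$ is

$$S_\alpha(C)=\frac1{1-\alpha}\log\mathrm{tr}\big[(D_p^{1/2}CD_p^{1/2})^\alpha\big].$$

For $p_i=1/n$ this is the functional of [2], where the joint entropy of two matrices is defined as the entropy of their Hadamard product.

Throughout, $K$ is a normalized matrix with positive entries that is infinitely divisible, meaning that every entrywise power $K^{\circ t}$, $t\ge0$, is positive semidefinite. By Schoenberg's theorem [14], these are exactly the matrices

$$K_{ij}=\exp\big(-\tfrac12\|x_i-x_j\|^2\big),\qquad x_1,\dots,x_n\in\mathbb R^d,$$

with $d$ arbitrary. Let $w_v$ be the density of $N(0,vI_d)$ and put

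$$f_v(y)=\sum_i p_i\,w_v(y-x_i),\qquad H_\alpha(v)=h_\alpha(f_v)-h_\alpha(w_v).$$

This quantity is unchanged by rigid motions and by appending zero coordinates, so it depends on the points only through $K$. For a Gaussian kernel of width $\sigma$, the $x_i$ are the data divided by $\sigma$, and $H_\alpha(v)$ is computed from the ordinary Parzen estimate with variance $v\sigma^2$. If $X$ takes the value $x_i$ with probability $p_i$ and $Z$ is an independent standard Gaussian vector, then $H_1(v)=I(X;X+\sqrt vZ)$.

### 2.1 An Elementary Example: Integer Orders

Let $X_1,\dots,X_k$ be independent copies of $X$, and set $X_{k+1}=X_1$. Expanding the powers gives

$$e^{(1-k)S_k(K)}=\mathrm E\exp\Big(-\frac12\sum_{j=1}^k\|X_j-X_{j+1}\|^2\Big),\qquad e^{(1-k)H_k(v)}=\mathrm E\exp\Big(-\frac1{2kv}\sum_{i<j\le k}\|X_i-X_j\|^2\Big).$$

The first sum runs over a cycle and the second over a complete graph. On two or three vertices the sums are proportional, so $S_2(K)=H_2(1/4)$ and $S_3(K)=H_3(1/3)$. Non-integer orders have no such expansion.

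## 3 An Interpolating Entropy using Hadamard Products

We first define a joint entropy in which one variable is treated by Parzen windows and the other by its Gram matrix.

**Definition 3.1.** For a normalized matrix $B$, let $W_y=\mathrm{diag}\big(p_iw_v(y-x_i)\big)$ and

$$H_\alpha(v;B)=\frac1{1-\alpha}\log\int\mathrm{tr}\big[(W_y^{1/2}BW_y^{1/2})^\alpha\big]\,dy-h_\alpha(w_v).$$

The eigenvalues of $W_y^{1/2}BW_y^{1/2}$ add up to $f_v(y)$. They therefore form a probability density on $\mathbb R^d\times\{1,\dots,n\}$, and the first term is its Rényi entropy. This also defines the case $\alpha=1$. By dominated convergence, $H_\alpha(v;B)$ is continuous in $\alpha$, $v$ and $B$. For the all-ones matrix $J$ we have $H_\alpha(v;J)=H_\alpha(v)$.

For $s,t\ge0$ and $z\in\mathbb R^d$, set

$$M(s,t,z)=D^{1/2}\,(K^{\circ t}\circ B)\,D^{1/2},\qquad D=\mathrm{diag}\Big(p_i\,e^{\langle x_i,z\rangle-s\|x_i\|^2/2}\Big). \tag{2}$$

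Infinite divisibility and the Schur product theorem make $M$ positive semidefinite. In Sections 3 and 4, $\mathrm E$ denotes expectation over $z=\sqrt{s/\alpha}\,Z$. Define

$$\Phi(s,t)=\mathrm E\,\mathrm{tr}\,M^\alpha,\qquad \mathcal S(s,t)=\frac{\log\Phi(s,t)}{1-\alpha}.$$

If $v=1/s$, then $w_v(y-x)=w_v(y)\,e^{s\langle x,y\rangle-s\|x\|^2/2}$, and $w_v^\alpha$ is proportional to $w_{v/\alpha}$. The substitution $z=sy$ thus gives $\mathcal S(s,t)=H_\alpha(1/s;K^{\circ t}\circ B)$ for $s>0$. We define $\mathcal S$ at $\alpha=1$ by continuity. The two entropies to be compared are

$$\mathcal S(0,1)=S_\alpha(K\circ B),\qquad \mathcal S(1/v,0)=H_\alpha(v;B). \tag{3}$$

Write $\beta=\alpha-1$. For $\lambda,\mu,u>0$, let

$$q(\lambda,\mu)=\frac{\lambda-\mu}2\int_\mu^\lambda\alpha x^{\alpha-2}dx,\qquad V(u)=\frac1{4\alpha}\Big(\beta+\beta\coth(\beta u)\coth u-\frac1{\sinh^2u}\Big). \tag{4}$$

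Here $\beta\coth(\beta u)$ means $1/u$ if $\beta=0$, and $V(0)$ is defined by continuity. The function $q$ is symmetric, nonnegative and homogeneous of degree $\alpha$.

**Proposition 3.1.** *Let $\alpha>0$ and let $B$ be normalized and nonsingular. Let $\lambda_a$ and $e_a$ be the eigenvalues and orthonormal eigenvectors of $M$. Let $Y_k$ be the diagonal matrix of the $k$th coordinates of $x_1,\dots,x_n$, and put*

$$c_{ab}=\sum_{k=1}^d(e_a^{\mathrm T}Y_ke_b)^2,\qquad u_{ab}=\tfrac12\big|\log(\lambda_a/\lambda_b)\big| .$$

*Then $\mathcal S$ is continuously differentiable on $[0,\infty)^2$, and*

$$\partial_t\mathcal S=\frac1\Phi\,\mathrm E\sum_{a,b}c_{ab}\,q(\lambda_a,\lambda_b),\qquad \partial_s\mathcal S=\frac1\Phi\,\mathrm E\sum_{a,b}c_{ab}\,q(\lambda_a,\lambda_b)\,V(u_{ab}). \tag{5}$$

**Proof.** Suppose first that $\alpha\ne1$, and let $F=\mathrm{tr}\,M^\alpha$. The Schur product theorem gives $K^{\circ t}\circ B\succeq\lambda_{\min}(B)I$. For bounded $s$ and $t$, the eigenvalues of $M$ therefore lie between $e^{-c(1+\|z\|)}$ and $e^{c(1+\|z\|)}$ for some $c$. Hence $F$ is smooth and the derivatives below grow at most exponentially in $z$. Differentiating under the expectation and integrating by parts gives

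$$\partial_t\Phi=\mathrm E\,\partial_tF,\qquad \partial_s\Phi=\mathrm E\Big[\partial_sF+\frac1{2\alpha}\Delta_zF\Big].$$

Both right-hand sides are continuous up to the boundary of the quadrant.

From (2), entry by entry,

$$\partial_tM=-\tfrac12\sum_k(Y_k^2M-2Y_kMY_k+MY_k^2),\qquad \partial_sM=-\tfrac14\sum_k(Y_k^2M+MY_k^2),$$

$$\partial_{z_k}M=\tfrac12(Y_kM+MY_k),\qquad \partial_{z_k}^2M=\tfrac14(Y_k^2M+2Y_kMY_k+MY_k^2).$$

Let $\Gamma_{ab}=(\lambda_a^\beta-\lambda_b^\beta)/(\lambda_a-\lambda_b)$, with the value $\beta\lambda_a^{\beta-1}$ when $\lambda_a=\lambda_b$. Along any smooth curve of positive definite matrices, the Daleckii–Krein formula [15, Section V.3] gives

$$F'=\alpha\,\mathrm{tr}(M^\beta M'),\qquad F''=\alpha\,\mathrm{tr}(M^\beta M'')+\alpha\sum_{a,b}\Gamma_{ab}\,(e_a^{\mathrm T}M'e_b)^2 .$$

Evaluating the traces in the eigenbasis and using $c_{ab}=c_{ba}$, we obtain

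$$\begin{aligned}
\partial_tF&=-\frac\alpha2\sum c_{ab}(\lambda_a-\lambda_b)(\lambda_a^\beta-\lambda_b^\beta),\\
\partial_sF&=-\frac\alpha4\sum c_{ab}(\lambda_a^\alpha+\lambda_b^\alpha),\\
\Delta_zF&=\frac\alpha4\sum c_{ab}\big[(\lambda_a+\lambda_b)(\lambda_a^\beta+\lambda_b^\beta)+(\lambda_a+\lambda_b)^2\Gamma_{ab}\big]\\
&=\alpha\sum c_{ab}\Big[\frac{\lambda_a^\alpha+\lambda_b^\alpha}2+\lambda_a\lambda_b\Gamma_{ab}\Big].
\end{aligned}$$

The first line says that $\partial_tF=(1-\alpha)\sum c_{ab}\,q(\lambda_a,\lambda_b)$, which proves the first formula in (5). The others give

$$\partial_sF+\frac1{2\alpha}\Delta_zF=(1-\alpha)\sum c_{ab}\Big[\frac{\lambda_a^\alpha+\lambda_b^\alpha}4-\frac{\lambda_a\lambda_b\Gamma_{ab}}{2\beta}\Big].$$

The bracket vanishes when $\lambda_a=\lambda_b$. Otherwise write the two eigenvalues as $re^{u}$ and $re^{-u}$. The bracket and $q(\lambda_a,\lambda_b)$ are then, respectively,

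$$\frac{r^\alpha}{2\beta}\Big(\beta\cosh\alpha u-\frac{\sinh\beta u}{\sinh u}\Big)\qquad\text{and}\qquad\frac{2\alpha r^\alpha}\beta\sinh u\,\sinh\beta u .$$

Since $\cosh\alpha u=\cosh\beta u\cosh u+\sinh\beta u\sinh u$, their ratio is $V(u)$. This proves the second formula.

Finally, the sums in (5) are jointly continuous in $(\alpha,s,t,z)$, with exponential bounds that are locally uniform in $\alpha$. As $\alpha\to1$, the right-hand sides converge locally uniformly and $\mathcal S$ converges pointwise. Thus (5) also holds for $\alpha=1$, where $\Phi=1$. $\square$

## 4 Parzen Bounds for Infinitely Divisible Matrices

Proposition 3.1 reduces the comparison to finding the range of one scalar function. For any $\alpha>0$, let $v_-$ and $v_+$ be the smaller and the larger of

$$\frac{\alpha+1}{12}\qquad\text{and}\qquad\frac{\max(\alpha-1,0)}{2\alpha}.$$

The following lemma is proved in Appendix A.

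**Lemma 4.1.** *(i) We have $V(0)=\frac{\alpha+1}{12}$ and $\lim_{u\to\infty}V(u)=\frac{\max(\alpha-1,0)}{2\alpha}$. Moreover, $v_-\le V(u)\le v_+$ for all $u$.*

*(ii) Let $0<\alpha\le1$, $\gamma=1-\alpha$ and $\omega(L)=\int_0^Le^{\gamma x}dx$. Then, for $L\ge0$,*

$$\frac1{V(L/2)}\le\Lambda(L):=\frac{12}{1+\alpha}\big(1+\gamma\,\omega(L)\big)+2\alpha\,\omega(L).$$

**Theorem 4.1.** *Let $K$ be as in Section 2 and let $B$ be any normalized matrix. Then $H_\alpha(v;B)$ is nonincreasing in $v$, and*

$$H_\alpha(v_+;B)\le S_\alpha(K\circ B)\qquad\text{for }\alpha>0, \tag{6}$$

$$S_\alpha(K\circ B)\le H_\alpha(v_-;B)\qquad\text{for }\alpha>1. \tag{7}$$

*In particular, for $\alpha>1$ there is a $v\in[v_-,v_+]$, depending on the sample, such that $S_\alpha(K)=H_\alpha(v)$.*

**Proof.** By replacing $B$ with $(1-\xi)B+\xi I$ and letting $\xi\to0$, we may assume that $B$ is nonsingular. Since $V\ge0$, (5) gives $\partial_s\mathcal S\ge0$, which is the monotonicity in $v$.

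Along the segment joining the two points in (3),

$$\frac{d}{d\theta}\,\mathcal S\Big(\frac\theta v,1-\theta\Big)=\frac1\Phi\,\mathrm E\sum_{a,b}c_{ab}\,q(\lambda_a,\lambda_b)\Big(\frac{V(u_{ab})}v-1\Big).$$

By Lemma 4.1, every term is nonpositive if $v=v_+$, and nonnegative if $v=v_->0$. Integrating over $0\le\theta\le1$ gives (6) and (7). The last assertion follows by taking $B=J$ and using continuity in $v$. $\square$

### 4.1 Large Orders

The variance $v_+$ grows with $\alpha$. We will see that this is unavoidable for joint entropies, but for a single Gram matrix it can be capped.

**Proposition 4.1.** *For $\alpha\ge2$, we have $H_\alpha\big(\frac{\alpha-1}\alpha\big)\le S_\alpha(K)$.*

**Proof.** Let $s=\alpha/(\alpha-1)$, $v=1/s$ and $r_i=\sum_jp_jK_{ij}^s$. Russo's Hausdorff–Young theorem [16] states that, for $\alpha\ge2$, an integral operator with symmetric square-integrable kernel $k$ has Schatten $\alpha$-norm at most $\big(\int(\int|k(x,y)|^sdy)^{\alpha/s}dx\big)^{1/\alpha}$. On $\{1,\dots,n\}$ with the measure $p$, this reads

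$$e^{(1-\alpha)S_\alpha(K)}\le\sum_ip_ir_i^{\alpha-1}.$$

By Jensen's inequality, there are vectors $m_i$ such that, for all $y$,

$$f_v(x_i+y)=w_v(y)\sum_jp_jK_{ij}^s\,e^{s\langle y,x_j-x_i\rangle}\ge w_v(y)\,r_i\,e^{\langle y,m_i\rangle}.$$

Since $w_v$ is even and $\cosh\ge1$, it follows that

$$\int f_v^\alpha=\sum_ip_i\int w_v(y)f_v(x_i+y)^{\alpha-1}dy\ge\sum_ip_ir_i^{\alpha-1}\int w_v^\alpha .$$

Hence $e^{(1-\alpha)H_\alpha(v)}\ge e^{(1-\alpha)S_\alpha(K)}$. $\square$

For every $\alpha\ge2$, the window variance is thus determined to within a factor of two.

### 4.2 Orders at Most One

For $\alpha\le1$, the function $V$ tends to zero, so pairs of very unequal eigenvalues obstruct (7). One member of such a pair must be small, and small eigenvalues carry little entropy. This gives a substitute for (7).

**Theorem 4.2.** *Let $0<\varepsilon\le1$. The inequality $S_\alpha(K\circ B)\le H_\alpha(v;B)+\varepsilon$ holds for all $n\times n$ matrices $K$ and $B$ as in Theorem 4.1, with*

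$$\frac1v=6+2\log\frac n\varepsilon\quad\text{if }\alpha=1,\qquad\qquad \frac1v=\frac{28}{1-\alpha}\Big(\frac{2n}\varepsilon\Big)^{(1-\alpha)/\alpha}\quad\text{if }0<\alpha<1 .$$

**Proof.** Again we may assume that $B$ is nonsingular. Fix $\ell\ge0$, and let $\eta=e^{-\ell}$ and $s_1=\Lambda(\ell)$. Define

$$\psi(x)=\int_{\min(x,\eta)}^\eta\alpha y^{\alpha-2}dy,\qquad \Psi(x)=\int_0^x\psi,\qquad \tilde q(\lambda,\mu)=\frac{\lambda-\mu}2\big(\psi(\mu)-\psi(\lambda)\big).$$

Then $\Psi$ is concave and continuously differentiable on $(0,\infty)$, with $0\le\Psi\le\eta^\alpha$, and $\tilde q\ge0$. We claim that, for $0<\mu\le\lambda\le1$ and $L=\log(\lambda/\mu)$,

$$q(\lambda,\mu)\big(1-s_1V(L/2)\big)\le\tilde q(\lambda,\mu). \tag{8}$$

By Lemma 4.1, $s_1V(L/2)\ge\Lambda(\ell)/\Lambda(L)$. If $L\le\ell$, the left side of (8) is therefore nonpositive. If $L>\ell$, then $\mu<\eta\lambda\le\min(\eta,\lambda)$, and

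$$\frac{\tilde q(\lambda,\mu)}{q(\lambda,\mu)}\ge\frac{\int_\mu^{\eta\lambda}y^{\alpha-2}dy}{\int_\mu^\lambda y^{\alpha-2}dy}=1-\frac{\omega(\ell)}{\omega(L)}\ge1-\frac{\Lambda(\ell)}{\Lambda(L)} .$$

The last step holds because $\Lambda$ is an affine function of $\omega$ with positive coefficients. This proves (8).

Let $\tau=\mathrm{tr}\,M$, which does not depend on $t$, and put

$$U(s,t)=\frac{\mathrm E\big[\tau^\alpha\,\mathrm{tr}\,\Psi(M/\tau)\big]}{\mathrm E\,\tau^\alpha}\in[0,n\eta^\alpha].$$

The function $U$ is continuous, and it is continuously differentiable for $s>0$. The formula for $\partial_tM$ gives

$$\partial_tU=\frac1{\mathrm E\,\tau^\alpha}\,\mathrm E\Big[\tau^\alpha\sum_{a,b}c_{ab}\,\tilde q\Big(\frac{\lambda_a}\tau,\frac{\lambda_b}\tau\Big)\Big]\ge0 .$$

Since $\alpha\le1$, we have $\Phi\ge\mathrm E\,\tau^\alpha$. Thus (5), (8) and the homogeneity of $q$ imply

$$\partial_t\mathcal S-s_1\,\partial_s\mathcal S\le\partial_tU . \tag{9}$$

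*The case $\alpha=1$.* Here $\mathrm E\,\tau=1$. With $C=K^{\circ t}\circ B$, the matrix $M$ has the same spectrum as $C^{1/2}DC^{1/2}$, which is linear in $D$. The perspective of the concave function $\mathrm{tr}\,\Psi$ is concave, so $\tau\,\mathrm{tr}\,\Psi(M/\tau)$ is concave in $D$. If $z$ is realized as a Brownian motion at time $s$, then $D$ is a martingale. Jensen's inequality gives $\partial_sU\le0$.

Together with (9), this shows that $(\mathcal S-U)(s_1\theta,1-\theta)$ is nondecreasing in $\theta$. Hence $\mathcal S(0,1)\le\mathcal S(s_1,0)+n\eta$. As $s_1=6+2\ell$, the choice $\ell=\log(n/\varepsilon)$ gives the result.

*The case $\alpha<1$.* We average over parallel segments. For $0\le s_0\le s_1$, inequality (9) and $\partial_s\mathcal S\ge0$ give

$$\mathcal S(0,1)\le\mathcal S(s_0,1)\le\mathcal S(2s_1,0)+\int_0^1(\partial_tU)\big(s_0+s_1(1-t),t\big)\,dt .$$

Since $\partial_tU\ge0$, the average of the last integral over $s_0$ is at most

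$$\frac1{s_1}\int_0^{2s_1}\big(U(s,1)-U(s,0)\big)\,ds\le2n\eta^\alpha .$$

Choose $\ell$ with $2n\eta^\alpha=\varepsilon$. Then $2s_1\le28e^{\gamma\ell}/\gamma=1/v$, and monotonicity in $s$ completes the proof. $\square$

## 5 Operators and Probability Measures

Let $\phi$ be the feature map of the unit-width Gaussian kernel into its reproducing kernel Hilbert space $\mathcal H$. As in [2], a Borel probability measure $P$ on $\mathbb R^d$ defines the unit-trace operator $G_P=\int\phi(x)\otimes\phi(x)\,dP(x)$. Write $S_\alpha[P]$ for the Rényi entropy of its spectrum, and $H_\alpha[P,v]=h_\alpha(P*w_v)-h_\alpha(w_v)$. For finitely supported $P$ these are the quantities of Section 2.

**Proposition 5.1.** *Let $\alpha\ge1$ and $v>0$. If $H_\alpha[P,v]\le S_\alpha[P]$ holds for all finitely supported $P$, then it holds for all $P$. For $\alpha>1$ the same is true of the reverse inequality.*

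**Proof.** Let $P_N$ be the empirical measure of $N$ independent draws from $P$. By the strong law of large numbers in separable Banach spaces, almost surely $G_{P_N}\to G_P$ in trace norm and $P_N*w_v\to P*w_v$ in $L^\alpha$. This settles the case $\alpha>1$.

For $\alpha=1$, Klein's inequality gives $S_1[P_N]\le-\mathrm{tr}(G_{P_N}\log G_P)$, so $\mathrm E\,S_1[P_N]\le S_1[P]$. Mutual information is lower semicontinuous under weak convergence, so Fatou's lemma gives $H_1[P,v]\le\liminf\mathrm E\,H_1[P_N,v]\le S_1[P]$. $\square$

Thus (1) holds for every distribution, and every random vector $X$ with law $P$ satisfies

$$-\mathrm{tr}(G_P\log G_P)\ \ge\ I\big(X;\sqrt6\,X+Z\big). \tag{10}$$

The vectors $\phi(x)$ have the inner products of coherent states with real amplitudes $x$, and homodyne detection of these states yields $2X+Z$. Inequality (10) therefore says that, for every real constellation, the Holevo information is at least what homodyne detection would deliver with $3/2$ times the signal energy.

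### 5.1 Relative Entropy

Let $\mathrm D$ denote classical or quantum relative entropy. The measurement argument of [7] gives $\mathrm D(G_P\|G_Q)\ge\mathrm D(P*w_{1/4}\|Q*w_{1/4})$. In view of (10), one might hope to reduce the variance here too. This is not possible, so the gain in (10) cannot come from a better measurement.

**Proposition 5.2.** *For every $v<1/4$ there are compactly supported $P$ and $Q$ on $\mathbb R$ with $\mathrm D(G_P\|G_Q)<\mathrm D(P*w_v\|Q*w_v)$.*

**Proof.** Choose $2<a<1/(2v)$. Let $P=\delta_0$, let $\mu_R=\delta_0+e^{ax^2}\mathbf 1_{|x|\le R}\,dx$, with total mass $m_R$, and let $Q=\mu_R/m_R$. Because $a<1/(2v)$, we have $\mu_R*w_v(y)\le ce^{cy^2}$ with $c$ independent of $R$. Hence

$$\mathrm D(P*w_v\|Q*w_v)\ge\log m_R-O(1).$$

Put $G_R=m_RG_Q$ and $\phi_0=\phi(0)$. Then $\mathrm D(G_P\|G_Q)=\log m_R-\langle\phi_0,(\log G_R)\phi_0\rangle$, so it suffices to show that

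$$\langle\phi_0,(\log G_R)\phi_0\rangle=\int_0^\infty\Big(\frac1{1+r}-\langle\phi_0,(G_R+r)^{-1}\phi_0\rangle\Big)dr \tag{11}$$

tends to infinity with $R$. The integrand is nonnegative because $G_R\succeq\phi_0\otimes\phi_0$.

Fix $r>0$ and let $g_R=(G_R+r)^{-1}\phi_0$. Then $\|g_R\|_{\mathcal H}\le1/r$ and $\int g_R^2\,d\mu_R\le\langle\phi_0,g_R\rangle\le1$. Weak convergence in $\mathcal H$ implies pointwise convergence, so any weak limit point $g$ satisfies $e^{ax^2/2}g\in L^2$. Membership in $\mathcal H$ gives $e^{\xi^2/4}\hat g\in L^2$, where $\hat g(\xi)=\int g(x)e^{-ix\xi}dx$.

The Cowling–Price form of Hardy's theorem [17] states that $g=0$ if $e^{a_1x^2}g$ and $e^{a_2\xi^2}\hat g$ belong to $L^2$ for positive $a_1,a_2$ with $a_1a_2>1/4$. Here $a_1a_2=a/8>1/4$, so $g_R\to0$ weakly. The integrand in (11) thus tends to $1/(1+r)$, and Fatou's lemma finishes the proof. $\square$

## 6 Examples and Optimality

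### 6.1 Two Points

**Proposition 6.1.** *Inequality (6) fails if $v_+$ is decreased, and (7) fails if $v_-$ is increased. The endpoint $\frac{\alpha-1}{2\alpha}$ is optimal even for $B=J$. For $\alpha\le1$, no $v>0$ gives $S_\alpha(K)\le H_\alpha(v)$ for all samples.*

**Proof.** Take the points $\pm\delta$ on the line, with equal weights. Let $B$ have off-diagonal entry $\tanh u$, where $u>0$. The eigenvalues of $B$ have ratio $e^{2u}$, and $c_{12}=\delta^2$ at $s=t=0$. The function $\mathcal S$ depends on $(\delta,s,t)$ only through $(\delta^2s,\delta^2t)$. By (3) and (5), as $\delta\to0$,

$$S_\alpha(K\circ B)-H_\alpha(v;B)=c\,\delta^2\Big(1-\frac{V(u)}v\Big)+o(\delta^2),\qquad c=c(\alpha,u)>0 .$$

Since $\inf V=v_-$ and $\sup V=v_+$, the first assertion follows.

Now let $B=J$. Then $\Phi(s,0)=e^{-\alpha s\delta^2/2}\,\mathrm E\cosh^\alpha(\delta\sqrt{s/\alpha}\,Z)$, and Taylor expansion gives $H_\alpha(v)\sim\delta^2/(2v)$, including in the limiting case $\alpha=1$. The eigenvalues of $K/2$ are $(1\pm e^{-2\delta^2})/2$. Hence $S_\alpha(K)/\delta^2$ tends to $\alpha/(\alpha-1)$ if $\alpha>1$, and to infinity if $\alpha\le1$. This proves the other two assertions. $\square$

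Both entropies are additive under Cartesian powers of a sample. The failures above can therefore be made arbitrarily large, and no additive constant repairs them.

### 6.2 Gaussian Data

Let $P=N(0,m(m+1))$ on the line, with $m>0$. The eigenvalues of $G_P$ are $m^j/(m+1)^{j+1}$, $j\ge0$ [18, Section 4.3.1], so

$$S_\alpha[P]=\frac{\log\big((m+1)^\alpha-m^\alpha\big)}{\alpha-1},\qquad H_\alpha[P,v]=\frac12\log\Big(1+\frac{m(m+1)}v\Big). \tag{12}$$

**Theorem 6.1.** *There is a $v>0$ such that $S_\alpha(K)=H_\alpha(v)$ for all samples if and only if $\alpha=2$ or $\alpha=3$.*

**Proof.** Sufficiency was shown in Section 2.1. Conversely, the two-point example forces $\alpha>1$ and $v=\frac{\alpha-1}{2\alpha}$. By Proposition 5.1, the two expressions in (12) must agree for all $m$. As $\nu=m+\frac12$ tends to infinity,

$$e^{2S_\alpha[P]}=\alpha^{2/(\alpha-1)}\Big(\nu^2+\frac{\alpha-2}{12}+O(\nu^{-2})\Big),\qquad e^{2H_\alpha[P,v]}=\frac1v\Big(\nu^2+v-\frac14\Big).$$

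Comparing the two leading terms gives $v=\frac{\alpha+1}{12}$. Hence $(\alpha-2)(\alpha-3)=0$. $\square$

As $m\to\infty$, the variance that equates the two expressions in (12) tends to $\alpha^{-2/(\alpha-1)}$, which is $e^{-2}$ at $\alpha=1$. By Proposition 5.1, for $\alpha\ge1$ and $B=J$ the endpoint $\frac{\alpha+1}{12}$ cannot be moved past this value. Table 1 shows how much room remains. At the Shannon order, the window in (10) is at most $11\%$ wider than the best possible one. Since $\alpha^{-2/(\alpha-1)}\to1$, Proposition 4.1 is asymptotically optimal as $\alpha\to\infty$.

**Table 1.** The variances in Theorem 4.1 and the limiting variances for Gaussian data.

| $\alpha$ | $v_-$ | $v_+$ | Gaussian, $m\to0$ | Gaussian, $m\to\infty$ |
|---|---|---|---|---|
| 1 | 0 | 0.167 | 0 | 0.135 |
| 1.5 | 0.167 | 0.208 | 0.167 | 0.198 |
| 2 | 0.250 | 0.250 | 0.250 | 0.250 |
| 2.5 | 0.292 | 0.300 | 0.300 | 0.295 |
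| 3 | 0.333 | 0.333 | 0.333 | 0.333 |
| 4 | 0.375 | 0.417 | 0.375 | 0.397 |

### 6.3 Equidistant Points

The last example shows that the rates in Theorem 4.2 are optimal, including the constant $2$ at the Shannon order.

**Proposition 6.2.** *Fix $\varepsilon>0$ and $0<\alpha\le1$, and suppose that $S_\alpha(K)\le H_\alpha(v_n)+\varepsilon$ for all samples of size $n$. If $\alpha=1$, then $1/v_n\ge(2-o(1))\log n$. If $\alpha<1$, then $1/v_n\ge c\,n^{(1-\alpha)/\alpha}$ for large $n$, where $c=c(\alpha,\varepsilon)>0$.*

**Proof.** Take $n$ orthogonal vectors of squared norm $\delta$, with equal weights, so that $K=e^{-\delta}J+(1-e^{-\delta})I$. For $\alpha<1$ and $B=J$, Jensen's inequality gives

$$\Phi(s,0)=\mathrm E(\mathrm{tr}\,D)^\alpha\le(\mathrm E\,\mathrm{tr}\,D)^\alpha=e^{(1-\alpha)s\delta/2}.$$

Thus $H_\alpha(v)\le\delta/(2v)$, and by continuity this also holds for $\alpha=1$.

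If $\alpha=1$, concavity of the entropy gives $S_1(K)\ge(1-e^{-\delta})\log n$. Hence $\liminf_n(v_n\log n)^{-1}\ge2(1-e^{-\delta})/\delta$, and we let $\delta\to0$.

If $\alpha<1$, then $\mathrm{tr}[(K/n)^\alpha]\ge n^{1-\alpha}(1-e^{-\delta})^\alpha$. Take $\delta=A\,n^{-(1-\alpha)/\alpha}$, where $\frac\alpha{1-\alpha}\log A=\varepsilon+2$. For large $n$ we have $S_\alpha(K)\ge\varepsilon+1$, and so $1/v_n\ge2/\delta$. $\square$

## 7 Conclusions

The matrix-based entropy is computed without forming a density. Nevertheless, at every order above one it measures the entropy of a Parzen estimate whose width lies in an explicit range proportional to the kernel width, whatever the data and the dimension. For $\alpha\le1$ the lower bound persists, but the matrix-based entropy can resolve finer scales than any fixed window, at the rates given by Theorem 4.2 and Proposition 6.2.

One constant remains undetermined. For a single Gram matrix and $\alpha\ne2,3$, we have not found the best replacement for the endpoint $\frac{\alpha+1}{12}$, although this value is optimal for joint entropies. For $\alpha\ge1$ it lies between $\frac{\alpha+1}{12}$ and $\alpha^{-2/(\alpha-1)}$.

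## Appendix A. Auxiliary Results

**Proof of Lemma 4.1.** Let $\gamma=|\alpha-1|$, $T=\tanh u$ and $y=\gamma\coth(\gamma u)$, with $y=1/u$ if $\gamma=0$. Then (4) becomes

$$V=\frac{\alpha+g}{4\alpha},\qquad g=\frac yT-\frac1{T^2}.$$

The expansion $\coth x=1/x+x/3+O(x^3)$ shows that $g\to g_0=(\gamma^2-1)/3$ as $u\to0$. Also $g\to g_\infty=\gamma-1$ as $u\to\infty$. These give the stated limits of $V$.

We have $y'=\gamma^2-y^2$ and $T'=1-T^2$. Substituting $y=Tg+1/T$ in the first equation gives $Tg'=\gamma^2-1-3g+T^2g-T^2g^2$, that is,

$$Tg'=3(1-T^2)(g_0-g)+T^2(\gamma+g+1)(g_\infty-g). \tag{13}$$

Moreover, $g+1=y\coth u-1/\sinh^2u>0$, because $y\ge1/u$, $\coth u>1/u$ and $\sinh u>u$. The coefficients of $g_0-g$ and $g_\infty-g$ in (13) are therefore positive. It follows that $g'<0$ wherever $g>\max(g_0,g_\infty)$, and $g'>0$ wherever $g<\min(g_0,g_\infty)$. Since $g$ starts at $g_0$, it cannot leave the closed interval between $g_0$ and $g_\infty$. This proves (i).

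For (ii), we have $g_\infty=-\alpha<g_0$. Put $\rho=g+\alpha=4\alpha V$, which is nonnegative and bounded by (i). Since $g\le g_0$, $T\le1$ and $\gamma+g+1=\rho+2\gamma$, equation (13) gives

$$\rho'\ge-\rho(\rho+2\gamma).$$

As $\rho(0)>0$, Grönwall's inequality shows that $\rho$ stays positive. Hence $(1/\rho)'\le1+2\gamma/\rho$, and

$$\frac1{\rho(u)}\le\frac{e^{2\gamma u}}{\rho(0)}+\int_0^ue^{2\gamma x}dx .$$

Multiply by $4\alpha$, set $u=L/2$, and use $e^{\gamma L}=1+\gamma\,\omega(L)$. $\square$
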